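# Bottleneck Combinatorial Optimization with Ill-known Weights: A Short Proof by Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasperski and Zieliński showed that a polynomially solvable bottleneck problem stays tractable when its weights are unrelated intervals or fuzzy intervals. A short, self-contained proof is given. All their formulas for deviation intervals follow from one pair of inequalities. Their fuzzy robust problem on $n$ elements is reduced directly to $n+1$ deterministic problems, whose data come from comparing two weights at a time. The resulting algorithm is exact for trapezoidal weights and goals, and attains any prescribed accuracy for general fuzzy intervals. Evaluating a single element of a non-matroidal problem also requires an algorithm for the problem with that element prescribed. This requirement cannot be dropped unless P = NP.

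*Keywords:* bottleneck combinatorial optimization, interval, fuzzy interval, possibility theory, minmax regret

## 1. Introduction

In a *bottleneck problem* the cost of a feasible set is the largest weight occurring in it. Bottleneck paths, assignments and spanning trees are the standard examples. When the weights are known only as intervals or fuzzy intervals, two tasks arise: to evaluate how far from optimal a solution or an element can be, and to choose a robust solution.

Kasperski and Zieliński [1] treat both tasks. Their main result is that polynomial solvability of the deterministic problem carries over to the uncertain one. In particular, a *best necessarily soft optimal solution*, in the sense of Inuiguchi and Sakawa [3], can be found to accuracy $\epsilon$ in $O(nT\log\epsilon^{-1})$ time. Here $n$ is the number of elements and $T$ is the time needed for one deterministic instance. The result is spread over Propositions 1–5 and Section 4 of [1], and we prove it in that extent, with one necessary correction described below.

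The proof in [1] takes the formula for the maximal regret from Averbakh [2]. It obtains the other interval formulas from scenarios tailored to the given solution or element, with two case distinctions and three circuit exchange arguments. It then rewrites the fuzzy problem in terms of $\lambda$-cuts and solves a minmax regret problem at each step of a binary search. Exact solutions are obtained by parametric optimization. We know of no other proof of the whole result.

Our proof studies one quantity, the *excess* of a weight over the optimal value, and makes two observations about it.

- One scenario minimizes all the excesses at once, and each excess has an evident maximizer. This gives every interval formula, Averbakh's included, without cases or circuits.
- The excess is a max–min of differences of two weights, and the necessity measure can be moved through this expression. This solves the fuzzy problem without the interval theory, the search over minmax regret problems, or parametric optimization.

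The second observation also improves the running time to $O(nT+n^2\log\epsilon^{-1})$, and gives an exact solution in $O(nT)$ time for trapezoidal data.

The correction concerns elements of non-matroidal problems. It is asserted in [1] that their minimal deviation can be computed by slightly modifying the deterministic algorithm. The underlying formula is correct, and we prove it. The running time claim is false in general unless P = NP (Remark 1).

Several ingredients have precedents. The scenarios maximizing the regret are those of [2]. Our minimizing scenario is a uniform version of the truncated scenarios in [1], and the compatibility of min–max expressions with truncation is a standard property of lattice polynomials [4]. Possible and necessary optimality are studied in the closely related setting of interval-valued soft constraints by Gelain et al. [5]. Pairwise possibilistic comparison indices, and their use for several fuzzy numbers, go back to Dubois and Prade [6], and Proposition 3 extends that idea to an arbitrary family of feasible sets. Exact optimality degrees of matroid elements are computed in [7]. None of these results is used in the proofs.

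Section 2 introduces the excess, Section 3 deals with intervals, and Section 4 with fuzzy intervals. The four propositions are proved in the appendix.

## 2. Preliminaries

Let $E$ be a set of $n$ elements and let $\Phi$ be a nonempty family of nonempty subsets of $E$, the *feasible solutions*. A *scenario* is a weight vector $S=(s_e)_{e\in E}$. Put

$$F(X,S)=\max_{e\in X}s_e,\qquad F^*(S)=\min_{X\in\Phi}F(X,S).$$

Problem $\mathcal{BP}$ asks for a solution attaining $F^*(S)$. We assume that it can be solved for any nonnegative weights in time $T\ge n$. The problem is *matroidal* if $\Phi$ is the set of bases of a matroid.

Let $\Phi_f=\{X\in\Phi: f\in X\}$. The *deviations* of a solution $X$ and of an element $f$ are

$$\delta_X(S)=F(X,S)-F^*(S),\qquad \delta_f(S)=\min_{X\in\Phi_f}\delta_X(S).$$

Whenever $\delta_f$ appears, $\Phi_f$ is understood to be nonempty. A solution or element is *optimal* under $S$ if its deviation is zero. Writing $x^+=\max\{0,x\}$, we define the *excess* of $e$ by

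$$r_e(S)=(s_e-F^*(S))^+.$$

**Proposition 1.** *In every scenario,*

$$\delta_X(S)=\max_{e\in X}r_e(S), \tag{1}$$

$$r_e(S)=\max_{Y\in\Phi}\min_{g\in Y}\,(s_e-s_g)^+. \tag{2}$$

*If $\mathcal{BP}$ is matroidal, then $\delta_f(S)=r_f(S)$.*

PROOF. See Appendix A. □

## 3. Bottleneck problems with interval-valued weights

Let the scenario range over the box $\Gamma=\prod_{e\in E}[\underline w_e,\overline w_e]$, where $\underline w_e\ge0$. The range of $\delta_X$ on $\Gamma$ is the *deviation interval* $[\underline\delta_X,\overline\delta_X]$. A solution is *possibly optimal* if $\underline\delta_X=0$ and *necessarily optimal* if $\overline\delta_X=0$. The same terms apply to elements.

### 3.1. Optimality evaluation

Let $\underline S$ and $\overline S$ be the scenarios with all weights at their lower and upper bounds, respectively. Let $S_e^+$ be obtained from $\underline S$ by raising the weight of $e$ to $\overline w_e$. Put

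$$t=F^*(\overline S),\qquad \hat w_e=r_e(S_e^+)=(\overline w_e-F^*(S_e^+))^+.$$

Finally, let $S^\circ$ be the scenario in which *each weight is the point of its interval nearest to $t$*.

**Proposition 2.** *For all $e\in E$ and $S\in\Gamma$,*

$$(\underline w_e-t)^+=r_e(S^\circ)\le r_e(S)\le r_e(S_e^+)=\hat w_e .$$

PROOF. See Appendix A. □

The next corollary contains Propositions 1–4 of [1]. Setting its endpoints equal to zero gives Corollaries 1–5 of [1].

**Corollary 1.** *For every solution $X$ and element $f$,*

$$\underline\delta_X=(F(X,\underline S)-t)^+,\qquad \overline\delta_X=\max_{e\in X}\hat w_e,\qquad \underline\delta_f=\Big(\min_{Y\in\Phi_f}F(Y,\underline S)-t\Big)^+ .$$

*If $\mathcal{BP}$ is matroidal, then $\underline\delta_f=(\underline w_f-t)^+$ and $\overline\delta_f=\hat w_f$. In every problem $\mathcal{BP}$, a solution is possibly optimal if and only if all its elements are.*

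PROOF. By (1), every deviation is a nondecreasing function of the excesses. Hence $S^\circ$ minimizes all deviations, and substituting $r_e(S^\circ)=(\underline w_e-t)^+$ gives the lower bounds. The formula for $\overline\delta_X$ follows by exchanging the maxima over $S\in\Gamma$ and $e\in X$. In the matroidal case $\delta_f=r_f$, so Proposition 2 gives both bounds directly.

For the last claim, $r_e\le\delta_e\le\delta_X$ whenever $e\in X$. Thus $\delta_X=\max_{e\in X}\delta_e$, and it remains to evaluate this identity at $S^\circ$. □

So $\underline\delta_X$ takes $O(T)$ time and $\overline\delta_X$ takes $O(|X|T)$ time. For an element of a matroidal problem, both bounds take $O(T)$ time. In general $\underline\delta_f$ takes $O(T+T_f)$ time, where $T_f$ is the time needed to solve $\mathcal{BP}$ over $\Phi_f$.

**Remark 1.** Unless P = NP, a polynomial bound on $T$ does not give one for computing $\underline\delta_f$. It is NP-complete to decide whether a digraph with distinct vertices $a,b,c,d$ contains vertex-disjoint paths from $a$ to $b$ and from $c$ to $d$ [8]. Give all arcs of such a digraph weight 0. Add arcs $f=(b,c)$ and $(a,d)$ of weight 0, and arcs $(a,b)$ and $(c,d)$ of weight 1. Let $\Phi$ consist of the simple paths from $a$ to $d$, so that $\mathcal{BP}$ is polynomially solvable. Then $F^*=0$ and $\Phi_f\neq\emptyset$, and $\delta_f=0$ exactly when the two disjoint paths exist in the original digraph. The difficulty is therefore present even with precise weights.

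### 3.2. Choosing a robust solution

An *optimal minmax regret solution* is one that minimizes $\overline\delta_X$. We now recover Averbakh's reduction [2] and Proposition 5 of [1]. The two short arguments below follow those sources.

**Corollary 2.** *The optimal minmax regret solutions are the optimal solutions of $\mathcal{BP}$ for the weights $\hat w_e$. One can be found in $O(|X^*|T)$ time, where $X^*$ is optimal under $\underline S$. Each of them is possibly optimal, and so are its elements.*

PROOF. The first claim is the formula for $\overline\delta_X$. If $e\notin X^*$, then $F^*(S_e^+)=F^*(\underline S)$, which gives the running time.

Suppose that $X$ is not possibly optimal, and let $Y$ be optimal under $\overline S$. Then $F(Y,S)\le t<F(X,\underline S)\le F(X,S)$ for all $S\in\Gamma$. Taking $S$ to maximize $\delta_Y$ yields $\overline\delta_Y<\overline\delta_X$. □

## 4. Bottleneck problems with fuzzy-valued weights

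### 4.1. The possibilistic model

We use the model of [1]; see [9] for background. The weight of $e$ is described by a *fuzzy interval* in $[0,\infty)$, that is, by a normal, quasi-concave, upper semicontinuous function $\mu_e:\mathbb R\to[0,1]$ with bounded support. For $\lambda\in(0,1]$, its $\lambda$-cut $\{\mu_e\ge\lambda\}$ is an interval $[\underline w_e^\lambda,\overline w_e^\lambda]$. The weights are unrelated, so a scenario has possibility

$$\pi(S)=\min_{e\in E}\mu_e(s_e),$$

and $\Gamma^\lambda=\{S:\pi(S)\ge\lambda\}$ is the product of the $\lambda$-cuts.

The *fuzzy deviation* of $X$ has membership function $v\mapsto\sup\{\pi(S):\delta_X(S)=v\}$, where $\sup\emptyset=0$. Its value at $0$ is the *degree of possible optimality* of $X$.

A *fuzzy goal* $\widetilde G$ is given by a nonincreasing function $\mu_{\widetilde G}:[0,\infty)\to[0,1]$ with $\mu_{\widetilde G}(0)=1$. For a nonnegative function $h$ of the scenario, put

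$$\mathrm N(h\in\widetilde G)=\inf_S\max\{1-\pi(S),\ \mu_{\widetilde G}(h(S))\}.$$

The number $\mathrm N(\delta_X\in\widetilde G)$ is the *degree of necessary soft optimality* of $X$, and a solution maximizing it is a *best necessarily soft optimal solution*. The crisp goal $\{0\}$ gives the *degree of necessary optimality* and the *best necessarily optimal solutions*. The degrees of an element are defined in the same way from $\delta_f$.

We call the data *trapezoidal* if the cuts of the weights and of the goal are

$$[a_e-(1-\lambda)\alpha_e,\ b_e+(1-\lambda)\beta_e]\quad\text{and}\quad[0,\ \gamma+(1-\lambda)\eta],$$

with $\alpha_e,\beta_e,\gamma,\eta\ge0$. The crisp goal corresponds to $\gamma=\eta=0$. In running times, evaluating an endpoint of a cut or a value of $\mu_{\widetilde G}$ counts as one operation, and $0<\epsilon\le1/2$.

### 4.2. Computing the optimality degrees and fuzzy deviations

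For $e,g\in E$ define

$$c_{eg}=\mathrm N\big((s_e-s_g)^+\in\widetilde G\big),\qquad \nu_e=\min_{Y\in\Phi}\max_{g\in Y}c_{eg}. \tag{3}$$

The index $c_{eg}$ is the certainty that $e$ is at most acceptably heavier than $g$. It does not involve $\Phi$, and $c_{ee}=1$. The number $\nu_e$ is the optimal value of $\mathcal{BP}$ for the weights $(c_{eg})_{g\in E}$.

**Proposition 3.** *For every $e\in E$ and $X\in\Phi$,*

$$\mathrm N(r_e\in\widetilde G)=\nu_e,\qquad \mathrm N(\delta_X\in\widetilde G)=\min_{e\in X}\nu_e .$$

PROOF. See Appendix A. □

**Proposition 4.** *Each $c_{eg}$ can be approximated from below within $\epsilon$ in $O(\log\epsilon^{-1})$ time. For trapezoidal data and $e\ne g$,*

$$c_{eg}=\min\left\{1,\ \frac{(\gamma+\eta+a_g-b_e)^+}{\beta_e+\alpha_g+\eta}\right\}. \tag{4}$$

*If the denominator vanishes, then $c_{eg}=1$ when $b_e-a_g\le\gamma$, and $c_{eg}=0$ otherwise.*

PROOF. See Appendix A. □

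Lowering the arguments of a minimum or maximum by at most $\epsilon$ lowers its value by at most $\epsilon$. So errors in the indices do not accumulate in (3) or in Proposition 3.

**Corollary 3.**

(a) *The degree of necessary (soft) optimality of $X$ can be computed within $\epsilon$ in $O(|X|(T+n\log\epsilon^{-1}))$ time, and exactly in $O(|X|T)$ time for trapezoidal data. For an element of a matroidal problem, the same holds with $|X|$ replaced by 1.*

(b) *For $\lambda\in(0,1]$, the $\lambda$-cut of the fuzzy deviation of a solution or element is its deviation interval on $\Gamma^\lambda$.*

(c) *The degree of possible optimality of a solution, or of an element of a matroidal problem, can be computed within $\epsilon$ in $O(T\log\epsilon^{-1})$ time. For an element $f$ of an arbitrary problem the time is $O((T+T_f)\log\epsilon^{-1})$.*

PROOF. Part (a) follows from Propositions 3 and 4, with $\delta_f=r_f$ for matroids. For (b), a deviation $\delta$ is continuous and the sets $\Gamma^\lambda$ are compact. A positive supremum in the definition of the fuzzy deviation is therefore attained, so its $\lambda$-cut is $\delta(\Gamma^\lambda)$. For (c), by (b) the degree is at least $\lambda$ exactly when the minimal deviation on $\Gamma^\lambda$ is zero. Bisect on $\lambda$ using Corollary 1, as in [1]. □

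### 4.3. Choosing a robust solution

By Proposition 3, maximizing $\mathrm N(\delta_X\in\widetilde G)$ means minimizing $\max_{e\in X}(1-\nu_e)$. This is again problem $\mathcal{BP}$.

**Algorithm 1.**

1. Compute $c_{eg}$ for all $e,g\in E$.
2. For each $e\in E$, solve $\mathcal{BP}$ with the weights $(c_{eg})_{g\in E}$ to obtain $\nu_e$.
3. Return an optimal solution of $\mathcal{BP}$ for the weights $(1-\nu_e)_{e\in E}$.

**Theorem 1.** *Let $\mathcal{BP}$ be solvable in time $T\ge n$, and let the weights be unrelated fuzzy intervals. For any fuzzy goal, Algorithm 1 solves $n+1$ deterministic instances and has the following guarantees.*

(a) *With exact indices $c_{eg}$ it returns a best necessarily soft optimal solution. For trapezoidal data this takes $O(nT)$ time.*

(b) *With the approximate indices of Proposition 4 it takes $O(nT+n^2\log\epsilon^{-1})$ time and returns a solution whose degree of necessary soft optimality is within $\epsilon$ of the maximum.*

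*The goal $\{0\}$ gives the same statements for best necessarily optimal solutions.*

PROOF. Part (a) follows from Proposition 3 and (4). In (b), the computed degree of every solution is at most its true degree and at least its true degree minus $\epsilon$. A maximizer of the computed degree is therefore within $\epsilon$ of the optimum. The running times follow from Proposition 4. □

Since $T\ge n$, part (b) implies the bound $O(nT\log\epsilon^{-1})$ of [1].

As an example, let $\Phi=\{\{p\},\{q,z\}\}$. Give $p,q,z$ triangular weights with (mode, left spread, right spread) equal to $(4,2,2)$, $(5,2,2)$ and $(3,1,4)$, and take $\gamma=0$, $\eta=2$. Formula (4) gives $c_{pq}=1/2$, $c_{pz}=1/5$, $c_{qp}=1/6$ and $c_{zp}=3/8$. Hence $\nu_p=1/2$, $\nu_q=1/6$ and $\nu_z=3/8$. The best solution is $\{p\}$, with degree $1/2$, while $\{q,z\}$ has degree $1/6$.

## 5. Conclusions

The interval formulas of [1] all come from the range of a single quantity, the excess. Writing the excess through pairwise differences turns the fuzzy robust problem into $n+1$ deterministic ones. The parametric methods of [1] remain useful when entire deviation profiles, or solutions for all goals at once, are wanted. The formulas they start from are those of Corollary 1 applied to $\Gamma^\lambda$. We have not addressed the computation of $\overline\delta_f$ for non-matroidal problems, which [1] leaves open.

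## Appendix A.

**Proof (Proposition 1).** Identity (1) holds because $F(X,S)\ge F^*(S)$. Identity (2) holds because the nonincreasing map $x\mapsto(s_e-x)^+$ exchanges the minimum and the maximum in the definition of $F^*$.

By (1), we always have $\delta_f\ge r_f$. In a matroidal problem let $B$ be an optimal base under $S$, so that all excesses vanish on $B$. The augmentation axiom extends the independent set $\{f\}$ to a base $B'\subseteq B\cup\{f\}$. Then (1) gives $\delta_f(S)\le\delta_{B'}(S)=r_f(S)$. □

**Proof (Proposition 2).** Each term $(s_e-s_g)^+$ in (2) is maximized over $\Gamma$ by $S_e^+$, the term with $g=e$ being identically zero. This proves the upper bound.

For $S\in\Gamma$ we have $F^*(S)\le t$, so $r_e(S)\ge(\underline w_e-t)^+$. Every $Y\in\Phi$ contains an element $g$ with $\overline w_g\ge t$, and hence with $s_g^\circ\ge t$. Thus $F^*(S^\circ)\ge t$. Since $s_e^\circ\le\max\{\underline w_e,t\}$, we get $r_e(S^\circ)\le(\underline w_e-t)^+$. □

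**Proof (Proposition 3).** Fix $e$ and put

$$\varphi_g(S)=\max\{1-\pi(S),\ \mu_{\widetilde G}((s_e-s_g)^+)\},$$

so that $c_{eg}=\inf_S\varphi_g(S)$. Since $\mu_{\widetilde G}$ is nonincreasing, (1) and (2) give

$$\mathrm N(\delta_X\in\widetilde G)=\min_{k\in X}\mathrm N(r_k\in\widetilde G),\qquad \mathrm N(r_e\in\widetilde G)=\min_{Y\in\Phi}\ \inf_S\ \max_{g\in Y}\varphi_g(S).$$

It remains to show that $\inf_S\max_{g\in Y}\varphi_g(S)=\max_{g\in Y}\inf_S\varphi_g(S)$. The inequality $\ge$ is trivial.

For the converse, take any scenarios $S^g$, $g\in Y$. Form $S$ by giving $e$ the largest of its weights in these scenarios and every other element the smallest of its weights. Each coordinate of $S$ is copied from some $S^g$, so $\pi(S)\ge\min_{g\in Y}\pi(S^g)$. Also $s_e-s_g\ge s_e^g-s_g^g$ for every $g\in Y$, both sides being zero if $g=e$. Therefore

$$\max_{g\in Y}\varphi_g(S)\le\max_{g\in Y}\varphi_g(S^g).$$

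Letting each $\varphi_g(S^g)$ approach its infimum completes the proof. □

**Proof (Proposition 4).** Let $e\neq g$ and $c\in(0,1)$, and let $\varphi_g$ be as above. The maximum of $s_e-s_g$ on $\Gamma^{1-c}$ is $\overline w_e^{1-c}-\underline w_g^{1-c}$. Consider the test

$$\mu_{\widetilde G}\big((\overline w_e^{1-c}-\underline w_g^{1-c})^+\big)\ge c. \tag{A.1}$$

If it holds, then $\varphi_g\ge c$ on $\Gamma^{1-c}$. Outside this box $\varphi_g\ge1-\pi>c$, so $c_{eg}\ge c$. If it fails, a maximizing scenario has $\varphi_g\le c$, so $c_{eg}\le c$.

Hence $\lceil\log_2\epsilon^{-1}\rceil$ bisection steps enclose $c_{eg}$ in an interval of length at most $\epsilon$, and we return its left endpoint. For trapezoidal data, (A.1) reads

$$c\,(\beta_e+\alpha_g+\eta)\le\gamma+\eta+a_g-b_e,$$

which gives (4) and the degenerate case. □
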